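# Qualitative Analysis of Parity Objectives on Robust MDPs via Asymptotic Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

In a robust Markov decision process (RMDP), an agent picks actions and an adversarial environment picks each transition distribution from an uncertainty set. The main theorem of Asadi, Chatterjee, Goharshady, Karrabi and Shafiee (2025) concerns parity objectives. It says that a recursive algorithm finds the states of value 1 with $O(|S|^{d+2})$ oracle calls, and that one pure memoryless policy wins almost surely from all of them.

We give a short proof, which combines a probability-free induction with the conditional Borel–Cantelli lemma. It also corrects the statement. The original oracles see only supports, and for some compact convex uncertainty sets the supports do not determine the answer. With *asymptotic supports* in their place, the theorem holds for arbitrary uncertainty sets. We determine exactly the sets for which the original oracles suffice. They include all polytopes and $L_p$ balls.

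## 1 Introduction

**Robust Markov Decision Processes.** RMDPs model sequential decisions when transition probabilities are known only approximately (Iyengar, 2005; Nilim & El Ghaoui, 2005). Each state-action pair carries a set of candidate distributions. A policy is judged against an environment that may select a new candidate at every step.

**Qualitative Analysis of Parity Objectives.** Every $\omega$-regular specification becomes a parity objective after a product with a deterministic automaton. Qualitative analysis asks where such an objective can be met with probability 1, or with probability arbitrarily close to 1. For compact uncertainty sets, Theorem 3.5 of Asadi et al. (2025) makes three assertions:

1. An oracle-based variant of Zielonka's algorithm returns exactly the states of value 1.
2. It makes $O(|S|^{d+2})$ oracle calls when the priorities lie in $\{0,\dots,d\}$.
3. One pure memoryless policy wins almost surely from every state of value 1.

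All our references to that paper are to its arXiv version of May 2025.

**Contributions.** Assertion 1 is false in its stated generality, so we both simplify the proof and correct the statement.

1. We prove all three assertions for arbitrary uncertainty sets, compact or not, with oracles that refer to asymptotic supports (Theorem 3.5). Assertions 2 and 3 hold as originally stated.
2. We prove assertion 1 with the original oracles for the uncertainty sets that we call *tame*. These include every class for which Asadi et al. construct oracles. Every set that is not tame yields a counterexample (Proposition 3.1).

We also repair a slip in the original pseudocode (Remark 3.6). The separate quasi-polynomial algorithm of that paper is not treated here.

**Technical Novelty.** The proof is simpler in two respects.

1. The original proof carries probabilities through the recursion. It uses quantitative bounds for attractors, conditioning on tail events, and a zero-one law that upgrades positive winning to almost-sure winning. Our induction needs none of these. It concerns finite sets only, and it treats both players at once.
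2. The infinitely many choices of the environment are handled by one definition. From a sequence of distributions we retain only the set of states that receive infinite total mass. By Borel–Cantelli, these are the successors seen infinitely often.

**Related Works on Robust MDPs.** Polytopic RMDPs reduce to finite stochastic games (Chatterjee et al., 2024). For polytopes, assertion 3 therefore also follows from the memoryless determinacy of stochastic parity games (Asadi et al., 2026, Proposition 8). We use no determinacy theorem. Heck et al. (2026) allow general compact uncertainty sets, for total reward. Adversaries that gain by letting probabilities tend to zero are known from open interval Markov chains (Sproston, 2018) and concurrent games (de Alfaro & Henzinger, 2000). Our counterexample uses the same effect.

**Related Works on $\omega$-Regular Games.** The recursion and the pattern of our induction are due to McNaughton (1993) and Zielonka (1998). The term *dominion* is from Jurdziński et al. (2008). Chatterjee et al. (2003) reduce almost-sure winning in stochastic parity games to non-stochastic games, and Abdulla et al. (2014) adapt Zielonka's scheme to stochastic games. Replacing probability by fairness is also classical. It underlies end components (de Alfaro, 1997), and fair games are studied by Banerjee et al. (2022) and Sağlam & Schmuck (2023). To our knowledge, asymptotic supports and the resulting finite description of an arbitrary RMDP are new.

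## 2 Model Definition and Preliminaries

We write $\Delta(S)$ for the distributions on a finite set $S$, and $\delta[B]$ for the mass that $\delta$ gives to $B$.

**Robust MDPs.** An RMDP $\mathcal M=(S,A,\mathcal P)$ has a finite set $S$ of states, a finite nonempty set $A(s)$ of actions at each state, and a nonempty *uncertainty set* $\mathcal P(s,a)\subseteq\Delta(S)$ for each $a\in A(s)$.

At state $s_n$, an agent policy $\sigma$ picks $a_n\in A(s_n)$, possibly at random. An environment policy $\rho$ then picks a member of $\mathcal P(s_n,a_n)$, from which $s_{n+1}$ is drawn. Both policies may depend on all earlier states and actions. This defines a measure $\mathbb P_s^{\sigma,\rho}$ on *runs* $s_0,a_0,s_1,\dots$ with $s_0=s$. An agent policy is *pure memoryless* if it always plays the same action at the same state.

**Objectives and Values.** Fix priorities $c\colon S\to\{0,\dots,d\}$. A run belongs to $\mathit{Parity}(c)$ if the largest priority it sees infinitely often is even. It belongs to $\mathit{Reach}(T)$ if it visits $T$. For an objective $\mathcal O$, put

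$$\mathit{Val}^{s,\sigma}(\mathcal O)=\inf_\rho\mathbb P_s^{\sigma,\rho}[\mathcal O],\qquad \mathit{Val}^{s}(\mathcal O)=\sup_\sigma \mathit{Val}^{s,\sigma}(\mathcal O).$$

**Asymptotic Supports.** An *asymptotic support* of $P\subseteq\Delta(S)$ is a set of the form

$$L=\Big\{t\in S:\ \sum_{k\ge 1}\delta_k[t]=\infty\Big\},\qquad \delta_1,\delta_2,\ldots\in P.$$

We call the sequence a *witness* of $L$. The set $L$ is nonempty, and each of its states lies in the support of some member of $P$. Constant sequences show that every support is an asymptotic support.

**Arenas.** An *arena* has states and actions like an RMDP. In place of an uncertainty set, each pair $(s,a)$ has a nonempty family of nonempty sets of states, called its *outcomes*. An RMDP gives two arenas:

- In the *support arena* $G_{\mathcal M}$, the outcomes of $(s,a)$ are the supports of the members of $\mathcal P(s,a)$.
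- In the *asymptotic arena* $G^\infty_{\mathcal M}$, they are the asymptotic supports of $\mathcal P(s,a)$.

**Plays and Dominions.** A *play* of an arena is a sequence $(s_n,a_n,L_n)_{n\ge0}$ in which $a_n$ is an action at $s_n$, $L_n$ is an outcome of $(s_n,a_n)$, and $s_{n+1}\in L_n$. Let $I$ be the set of states it visits infinitely often. The play is *fair* if $L_n\subseteq I$ for all large $n$. It is won by the agent $\mathsf{Ag}$ if $\max c(I)$ is even, and by the environment $\mathsf{Env}$ otherwise.

*Strategies* in an arena are always memoryless. At each state, a strategy of $\mathsf{Ag}$ chooses an action, and a strategy of $\mathsf{Env}$ chooses an outcome for each action.

A set $D$ of states is a *dominion* of player $i$ if $i$ has a strategy under which all plays from $D$ stay in $D$ and all fair plays from $D$ are won by $i$. Only the choices at states of $D$ matter for this. Player $i$ *wins the arena* if the set of all states is a dominion of $i$.

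**Problem Statement.** We want to find the *limit-sure* states, where $\mathit{Val}^s(\mathcal O)=1$, and the *almost-sure* states, where $\mathit{Val}^{s,\sigma}(\mathcal O)=1$ for some $\sigma$.

## 3 Algorithm

We describe the oracles first, then the parity algorithm, and finally reachability as a special case. The proof of the main theorem is in Appendices B and C.

### 3.1 Oracles

An arena is accessed through two predicates on a state $s$ and a set $B$ of states:

- $\mathit{force}_{\mathsf{Ag}}(s,B)$ holds if, for some action at $s$, every outcome meets $B$.
- $\mathit{force}_{\mathsf{Env}}(s,B)$ holds if, for every action at $s$, some outcome meets $B$.

On $G_{\mathcal M}$ these are exactly the oracles of Asadi et al. (2025). As in that paper, they may also be queried on the sub-models built by the algorithm.

**Example.** Take states $s_0,s_1,s_2$ with $c(s_m)=m$ and one action each. Both $s_1$ and $s_2$ lead surely to $s_0$. At $s_0$ the uncertainty set is the compact convex set

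$$P=\{\delta:\ \delta[s_2]\ge\delta[s_1]^2\}.$$

At the $k$-th visit to $s_0$, let the environment give mass $1/(k+1)$ to $s_1$ and mass $1/(k+1)^2$ to $s_2$. By the Borel–Cantelli lemmas, almost surely $s_1$ occurs infinitely often and $s_2$ does not. Every value is therefore 0.

Now replace $P$ by the polytope $\{\delta:\delta[s_2]\ge\delta[s_1]\}$. If $s_1$ receives infinite total mass, so does $s_2$. Every value is therefore 1, by Lemma 3.4 below.

In both models, the supports at $s_0$ are the nonempty sets that contain $s_2$ whenever they contain $s_1$. So the original oracles give identical answers on the two models and on their corresponding sub-models. No algorithm that sees the uncertainty sets only through those oracles is correct on both. The asymptotic arenas do differ, since $\{s_0,s_1\}$ is an outcome only in the first.

**Practicality of Oracles.** Call $P$ *tame* if each of its asymptotic supports is a union of supports of members of $P$. Theorem 3.5 shows that the original oracles suffice for tame sets. The next proposition, proved in Appendix A, shows that the usual sets are tame and that the condition cannot be relaxed.

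**Proposition 3.1.**

1. *(Standard Sets) Finite sets and polytopes are tame. So are the balls $\{\delta\in\Delta(S_0):\|\delta-q\|_p\le R\}$, where $S_0\subseteq S$, $q\in\Delta(S_0)$, $R\ge0$ and $1\le p\le\infty$.*
2. *(Necessity) If $P$ is not tame, there are two RMDPs with the same support arena and priorities such that all parity values are 0 in the first and 1 in the second. The only non-singleton uncertainty set of the first is $P$, and the uncertainty sets of the second are finite.*

**Positive Attractors.** For a player $i$ and a set $T$ of states of an arena $G$, put

$$T_0=T,\qquad T_{m+1}=T_m\cup\{s\notin T_m:\mathit{force}_i(s,T_m)\}.$$

The *positive attractor* is $X=\bigcup_m T_m$. We write $G\ominus_i T$ for the result of deleting the states of $X$ and, at the remaining states,

- if $i=\mathsf{Ag}$, deleting every outcome that meets $X$;
- if $i=\mathsf{Env}$, deleting every action that has an outcome meeting $X$.

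The result is an arena because $\mathit{force}_i(s,X)$ fails outside $X$. On support arenas, the two cases are the operations $\mathcal M_{|S\setminus X}$ and $\mathcal M\setminus X$ of Asadi et al. We need two properties of this construction, proved in Appendix B.

**Lemma 3.2.** *Let $H=G\ominus_i T$, and let $j$ be the opponent of $i$.*

1. *(Lifting) Every dominion of $j$ in $H$ is a dominion of $j$ in $G$.*
2. *(Attraction) Suppose that $i$ wins $H$. Then any choices of $i$ on $T$ extend to a strategy in $G$ under which every fair play visits $T$ infinitely often or is won by $i$.*

### 3.2 Parity

Algorithm 1 merges the agent's and the environment's procedures of Asadi et al., with their loop written as a tail call. It sets aside the attractor of the top priority and looks for a dominion of the opponent in what remains. If it finds one, it removes the attractor of that dominion and starts a new round.

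> **Algorithm 1.** $\mathit{ASParity}(G,c,d)$, for an arena $G$ with priorities at most $d$
>
> 1. If $G$ has no states, return $\varnothing$.
> 2. Let $i=\mathsf{Ag}$ if $d$ is even and $i=\mathsf{Env}$ otherwise. Let $j$ be the opponent of $i$.
> 3. $H\leftarrow G\ominus_i\{s:c(s)=d\}$.
> 4. $D\leftarrow \mathit{ASParity}(H,c,d-1)$.
> 5. If $D=\varnothing$, return all states of $G$.
> 6. Return $\mathit{ASParity}(G\ominus_j D,c,d)$.

Lemma 3.2 yields the following invariant. Its second half does the job of the zero-one law in the original proof.

**Lemma 3.3.** *With $i$ and $j$ as in line 2, the output of $\mathit{ASParity}(G,c,d)$ is a dominion of $i$ in $G$. If the output is empty, then $j$ wins $G$.*

The next lemma connects runs of the RMDP with fair plays.

**Lemma 3.4.** *Fix an initial state and policies $\sigma,\rho$. For a pair $(s,a)$ that occurs infinitely often in a run, let $L(s,a)$ be the asymptotic support witnessed by the distributions that $\rho$ picks at its occurrences. For almost every run there is an $N$ such that $(s_n,a_n,L(s_n,a_n))_{n\ge N}$ is a fair play of $G^\infty_{\mathcal M}$.*

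We can now state the main theorem. As in Asadi et al., an odd bound $d$ is first rounded up to an even one.

**Theorem 3.5.** *Let $\mathcal M$ be any RMDP, let $c\colon S\to\{0,\dots,d\}$ with $d$ even, and let $W=\mathit{ASParity}(G^\infty_{\mathcal M},c,d)$.*

1. *(Correctness) $\mathit{Val}^s(\mathit{Parity}(c))=1$ if and only if $s\in W$.*
2. *(Oracle Complexity) On either arena of $\mathcal M$, the algorithm terminates after $O(|S|^{d+2})$ oracle calls.*
3. *(Almost-Sure vs Limit-Sure) There is a pure memoryless policy $\sigma^*$ such that, for every $s$, $\mathit{Val}^s(\mathit{Parity}(c))=1$ if and only if $\mathit{Val}^{s,\sigma^*}(\mathit{Parity}(c))=1$.*
4. *(Original Oracles) If all uncertainty sets are tame, then $W=\mathit{ASParity}(G_{\mathcal M},c,d)$.*

**Remark 3.6.** The original pseudocode uses $\mathcal M_{|B}$ in line 3 and $\mathcal M\setminus X$ in line 6 for both players. For the environment the two operations must be exchanged, as they are in Algorithm 1. Appendix E shows that this matters even for polytopes.

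**Example.** Return to the model with uncertainty set $P$, and take $d=2$. Line 3 deletes $s_2$. In the asymptotic arena, $s_0$ keeps the outcomes $\{s_0\}$ and $\{s_0,s_1\}$. Line 4 then gives $D=\{s_0,s_1\}$, whose attractor contains every state, and the output is correctly $\varnothing$. In the support arena, $s_0$ keeps only $\{s_0\}$. Line 4 gives $D=\varnothing$, and all three states are wrongly returned.

### 3.3 Reachability

For reachability, compactness is enough for the original oracles. We make the target states absorbing, which changes no reachability value. The following corollary, proved in Appendix D, then recovers the reachability theorem of Asadi et al.

**Corollary 3.7.** *Let $\mathcal M$ have compact uncertainty sets and let $T$ be a set of absorbing states. Put $c=2$ on $T$ and $c=1$ elsewhere. Then $\mathit{ASParity}(G_{\mathcal M},c,2)$ returns $\{s:\mathit{Val}^s(\mathit{Reach}(T))=1\}$ after $O(|S|^3)$ oracle calls. One pure memoryless policy reaches $T$ almost surely from all these states.*

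## 4 Conclusion and Future Work

For qualitative parity analysis, an uncertainty set matters only through its finitely many asymptotic supports. Once these are identified, Zielonka's argument applies with fairness in place of probability. A natural next step is to find efficient oracles for the asymptotic arena when the uncertainty sets are convex but not tame.

## A Standard Uncertainty Sets and Proof of Proposition 3.1

The proof of Theorem 3.5 does not depend on this appendix.

*Proof.* **(Standard Sets)** If $P$ is finite or a polytope, it lies in the convex hull of a finite set $V\subseteq P$. Write a witness of $L$ as convex combinations $\delta_k=\sum_{v\in V}\lambda_{k,v}v$. Then $L$ is the union of the supports of those $v$ with $\sum_k\lambda_{k,v}=\infty$.

Now let $P$ be a ball, where we may assume $R>0$, and let $(\delta_k)$ witness $L$. Since $\delta_k[S\setminus L]\to0$, a limit point $\delta\in P$ of the sequence satisfies $\delta[L]=1$. Put $m=q[S\setminus L]$.

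- If $m=0$, a small step from $q$ towards the uniform distribution on $L$ gives a member of $P$ with support $L$.
- If $m>0$, we spread this mass evenly, as in Appendix A of Asadi et al. (2025). Put $q'[t]=q[t]+m/|L|$ on $L$ and $q'[t]=0$ elsewhere. The differences $\delta[t]-q[t]$ for $t\in L$ sum to $m$, so $q'-q$ is obtained from $\delta-q$ by replacing them with their average. By convexity, this does not increase the $L_p$ norm. Hence $q'\in P$, and its support is $L$.

**(Necessity)** Let $P\subseteq\Delta(Q)$ not be tame. Then there are an asymptotic support $L$ and a state $t\in L$ such that every support containing $t$ meets $Q\setminus L$. Add a state $h$ with one action and uncertainty set $P$, and let every state of $Q$ lead surely to $h$. Give priority 1 to $t$, priority 2 to $Q\setminus L$, and priority 0 to all other states.

If the environment plays a witness of $L$, then by Borel–Cantelli the set of states seen infinitely often is almost surely $L\cup\{h\}$. So all values are 0.

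For the second RMDP, keep one member of $P$ for each support. The resulting set is finite and hence tame. By Lemma 3.4, the states of $Q$ seen infinitely often almost surely form a union of supports. If this union contains $t$, it contains a state of priority 2. So all values are 1. ∎

**Other Uncertainty Sets.** A nonempty set $L$ is an asymptotic support of $P$ if and only if

$$\forall t\in L\ \ \forall\varepsilon>0\ \ \exists\delta\in P:\quad \delta[S\setminus L]<\varepsilon\,\delta[t].$$

If this fails for some $t$ and $\varepsilon$, every sequence with finite total mass outside $L$ has finite total mass on $t$. If it holds, then for each $t\in L$ and $m\ge1$ take such a $\delta$ for $\varepsilon=2^{-m}$ and repeat it $\lceil1/\delta[t]\rceil$ times. This block gives mass at least 1 to $t$ and at most $2^{1-m}$ to $S\setminus L$. Concatenating the blocks gives a witness of $L$.

The displayed condition is first-order. So for sets defined by polynomial inequalities with rational coefficients, the asymptotic arena is computable by the decidability of the theory of the reals (Tarski, 1951).

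## B Proof of Lemma 3.2

*Proof.* **(Lifting)** Extend the strategy of $j$ from $H$ to $G$ arbitrarily. If $j=\mathsf{Env}$, the states of $H$ have lost no actions. If $j=\mathsf{Ag}$, the actions of $H$ have lost no outcomes. In either case, the plays that start in $H$ and follow the strategy are the same in both arenas.

**(Attraction)** On $T$, use the given choices. At $s\in T_{m+1}\setminus T_m$, use the choice provided by $\mathit{force}_i(s,T_m)$, under which the outcome always meets $T_m$. Outside $X$, use the strategy that wins $H$. There, if $i=\mathsf{Env}$, answer each deleted action with an outcome that meets $X$.

Consider a fair play under this strategy whose set $I$ of infinitely visited states misses $T$. If $I$ misses $T_m$, it also misses $T_{m+1}$. Indeed, the outcome at a late visit to $T_{m+1}\setminus T_m$ would both lie in $I$ and meet $T_m$. Hence $I$ misses $X$.

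By fairness, all late states and outcomes then avoid $X$. In particular, no deleted action or outcome is used late in the play. So a suffix is a fair play of $H$ under the winning strategy, and it is won by $i$. ∎

## C Proofs of Lemmas 3.3 and 3.4 and Theorem 3.5

*Proof of Lemma 3.3.* We use induction on $d$ plus the number of states. The claim is trivial for the empty arena, which is the only possibility when $d=-1$. Otherwise let $H$ and $D$ be as in lines 3 and 4.

Suppose $D=\varnothing$. By induction, $i$ wins $H$. A play that sees priority $d$ infinitely often is won by $i$, so Attraction shows that $i$ wins $G$. The output is the nonempty set of all states, as required.

Suppose $D\neq\varnothing$. By induction and Lifting, $D$ is a dominion of $j$ in $G$. In the same way, the output is a dominion of $i$ in $G\ominus_jD$ and hence in $G$. If the output is empty, then $j$ wins $G\ominus_jD$ by induction. Apply Attraction to $j$ and $T=D$, with the choices that make $D$ a dominion. A fair play that visits $D$ is then won by $j$, so $j$ wins $G$. ∎

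The only result we quote for Theorem 3.5 is Lévy's conditional Borel–Cantelli lemma (Williams, 1991, Theorem 12.15).

> Let $(\mathcal F_n)$ be a filtration and let $E_n\in\mathcal F_{n+1}$. Almost surely, infinitely many $E_n$ occur if and only if $\sum_n\mathbb P[E_n\mid\mathcal F_n]=\infty$.

*Proof of Lemma 3.4.* Let $\mathcal F_n$ be generated by $s_0,a_0,\dots,s_n,a_n$. For each of the finitely many triples $(s,a,t)$, apply the quoted lemma to $E_n=\{(s_n,a_n,s_{n+1})=(s,a,t)\}$. The sum in that lemma is the total mass that $\rho$ gives to $t$ at the occurrences of $(s,a)$. So almost surely, each $L(s,a)$ is exactly the set of states that follow $(s,a)$ infinitely often.

Choose $N$ such that every triple occurring from time $N$ on occurs infinitely often. For $n\ge N$, the set $L(s_n,a_n)$ contains $s_{n+1}$ and consists of states visited infinitely often. ∎

*Proof of Theorem 3.5.* By Lemma 3.3, some strategy $\sigma^*$ makes $W$ a dominion of the agent in $G^\infty_{\mathcal M}$. We regard $\sigma^*$ as a pure memoryless policy.

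**(Correctness; Almost-Sure vs Limit-Sure)** Both assertions follow from the next two claims.

**Claim 1.** *If $s\in W$, then $\mathit{Val}^{s,\sigma^*}(\mathit{Parity}(c))=1$.*

Fix any $\rho$. Every support is an outcome, so the run almost surely stays in $W$. By Lemma 3.4, a suffix of the run almost surely gives a fair play from $W$ under $\sigma^*$. The agent wins this play.

**Claim 2.** *If $s\notin W$, then $\mathit{Val}^{s}(\mathit{Parity}(c))<1$.*

Call a state *losing* if, from it, some environment policy makes the objective fail with probability bounded away from 0 over all agent policies. It suffices to show that every state outside $W$ is losing.

Call a pair $(s,a)$ *risky* if one of its outcomes in $G^\infty_{\mathcal M}$ contains a losing state. Some member of $\mathcal P(s,a)$ gives that state positive mass. There are finitely many pairs, so there is one $\eta\in(0,1]$ such that the environment can *punish* any risky pair: once the pair is played, it can make the objective fail with conditional probability at least $\eta$. In particular, a state at which every action is risky is losing.

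We follow the rounds of the outermost call, which pass from $G$ to $G\ominus_{\mathsf{Env}}D$ until only $W$ remains. Assume that all states deleted before the current round are losing. Then every action deleted at a state of the current arena $G$ is risky.

*The states of $D$ are losing.* By Lemma 3.3 and Lifting, $D$ is a dominion of $\mathsf{Env}$ in $G$. Each non-risky pair $(s,a)$ with $s\in D$ is present in $G$, so the dominion strategy assigns it an outcome contained in $D$. Let $(\delta_k^{s,a})_k$ be a witness of that outcome. Its total mass outside $D$ is finite. After dropping finitely many initial terms from each witness, we have

$$\sum_{(s,a)}\ \sum_{k\ge1}\delta_k^{s,a}[S\setminus D]\le\tfrac12 .$$

Starting in $D$, let the environment answer the $k$-th occurrence of $(s,a)$ with $\delta_k^{s,a}$, until the run leaves $D$ or a risky pair is played. In the first case it continues arbitrarily, and in the second it punishes.

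Fix any agent policy. Each $\delta_k^{s,a}$ is used at most once, so by the union bound the first case has probability at most $\frac12$. Thus, with probability at least $\frac12$, either the agent is punished or the witnesses are used forever. In the latter event, Lemma 3.4 almost surely gives a fair play of $G$ from $D$ under the dominion strategy, and the environment wins it. So the objective fails with probability at least $\eta/2$.

*The attractor of $D$ is losing.* Let $T_0=D,T_1,\dots$ be its stages, and suppose that the states of $T_m$ are losing. At a state of $T_{m+1}\setminus T_m$, every action was deleted earlier or has an outcome meeting $T_m$. So every action there is risky, and the state is losing.

Hence all states deleted in this round are losing, and the claim follows by induction on the rounds.

**(Oracle Complexity)** The count is that of Asadi et al. Let $n=|S|$, and let $F(d)$ be the largest number of calls on an arena with at most $n$ states and priorities at most $d$. An attractor takes at most $n^2$ calls, and none if its target contains every state. So $F(0)=0$. There are at most $n$ rounds on nonempty arenas, which gives $F(d)\le n\,(2n^2+F(d-1))$. Therefore $F(d)\le2(n^3+\dots+n^{d+2})=O(n^{d+2})$.

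**(Original Oracles)** At each pair $(s,a)$, every outcome in $G_{\mathcal M}$ is an outcome in $G^\infty_{\mathcal M}$. By tameness, every outcome in $G^\infty_{\mathcal M}$ is a union of outcomes in $G_{\mathcal M}$. Two arenas related in this way agree on whether some outcome meets a given set, and on whether all outcomes do. So they have the same oracle answers and attractors, and $\ominus_i$ deletes the same states and actions in both. The resulting arenas are again related in this way. The two executions therefore return the same set. ∎

## D Proof of Corollary 3.7

*Proof.* Since the states of $T$ are absorbing, $\mathit{Reach}(T)$ and $\mathit{Parity}(c)$ agree almost surely. By Theorem 3.5, it remains to count the calls and to show that the two arenas give the same output.

In each outermost round, all priorities in $H$ equal 1. So line 4 returns all states of $H$ without an oracle call. This leaves at most two attractors per round, and $O(|S|^3)$ calls in total.

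All these calls concern arenas obtained by $\ominus_{\mathsf{Env}}$ alone, in which the surviving actions keep all their outcomes. Fix such an action and a set $B$. Some asymptotic support meets $B$ exactly when some support does. Also, some asymptotic support avoids $B$ exactly when some support does. Indeed, by compactness a witness has a limit point in the uncertainty set, and this limit point gives $B$ mass 0. So the two executions receive the same answers and delete the same states and actions. ∎

## E The Environment's Procedure

We justify Remark 3.6. Take states $s,g$ of priority 0 and $t,u$ of priority 1. The states $g$ and $u$ are absorbing, and $t$ leads surely to $g$. At $s$, action $a$ has uncertainty set $\Delta(\{s,t\})$, and action $b$ leads surely to $u$. The agent wins from $s$ by always playing $a$.

Run the original pseudocode with $d=2$. No state has priority 2, so the environment's procedure is called on the whole model. Its first round finds the agent's dominion $\{g\}$, whose attractor is $\{g,t\}$. The operation $\mathcal M\setminus\{g,t\}$ then deletes action $a$. The procedure returns $\{s,u\}$, and $s$ is wrongly discarded. Algorithm 1 instead keeps $a$, with the single outcome $\{s\}$, and its final output is the correct set $\{s,t,g\}$.
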